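# Minimum Time Headway for $\mathcal L_\infty$ String Stability of Vehicle Platoons With Uncertain Sensor Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the time headway of a platoon can be when the followers rely on on-board sensors whose latency is uncertain. The vehicles have third-order dynamics with input delay $\phi$ and no input constraints. Each follower knows its own velocity and acceleration. It receives noise-free readings of the distance and velocity difference to its predecessor, without time stamps and with a latency that varies arbitrarily in $[\theta_1,\theta_2]$. Put $D_j=\phi+\theta_j$. We prove that the infimum of the headways at which some causal control law, linear or not, gives closed-loop stability and $\mathcal L_\infty$ string stability of the velocity behind an arbitrary predecessor is
$$D_2+\sqrt{D_2^2-D_1^2}.$$
Every larger headway is achieved by an explicit linear observer based law, which is $\mathcal L_p$ string stable for all $p$. This law needs the inertial lag to be known if $\phi>0$, and only bounded if $\phi=0$. With time stamps, the infimum drops to $D_2$. For $\mathcal L_2$ string stability we find the excess over $D_2$ up to absolute constants: it has order $(\theta_2-\theta_1)^{2/3}D_2^{1/3}$.

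## 1. Introduction

Under the constant time headway policy, the capacity of a lane is governed by the smallest headway at which disturbances do not grow along a platoon. For the classical distance and velocity feedback, this headway is twice the parasitic lag or delay (Swaroop and Rajagopal, 2001; Xiao and Gao, 2011). Feeding forward the predecessor's acceleration brings the factor two arbitrarily close to one (Darbha et al., 2019; Ma et al., 2025). In the absence of delay, feeding back the follower's own acceleration as well removes the restriction (Rajamani and Zhu, 2002).

The predecessor's acceleration need not be communicated. Ploeg et al. (2015) estimated it from radar data. Liu et al. (2021) used an extended state observer and obtained $\mathcal L_2$ string stability of delay-free identical vehicles at every positive headway. They examined velocity peaks, input delay and sampling by simulation. Such designs recover the predecessor's motion by adding a relative measurement to a measurement of the follower's own motion, and so they presume that both refer to the same instant. This raises the question of how small the headway can be, over all observers and controllers, when the age of the relative measurement is known only within bounds.

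The headway bounds above concern particular control structures and constant delays; Massow et al. (2026) give a recent overview. Known delays can be handled by delay-based spacing policies and predictors (Besselink and Johansson, 2017; Wijnbergen et al., 2025). There are also limitations valid for classes of linear controllers (Middleton and Braslavsky, 2010), and for nonlinear controllers under constant spacing (Farnam and Sarlette, 2018). We know of no earlier controller-independent value of the minimum headway under uncertain latency.

In this paper, the delay from a change in the distance to the earliest possible reaction lies in $[D_1,D_2]$. Its uncertain part $\Delta=D_2-D_1$ comes from the relative sensor. String stability is required of the velocities, link by link. Noise and saturation are not modelled. We prove three results.

(i) The minimum headway for $\mathcal L_\infty$ string stability is exactly $D_2+\sqrt{D_2^2-D_1^2}$. The lower bound covers nonlinear, time-varying and adaptive laws. A linear time-invariant law approaches it, provided the inertial lag is known whenever there is an input delay. If $D_1=0$, the minimum is $2D_2$, so no observer removes the factor two. If $\Delta$ is small, the minimum exceeds the worst-case delay by about $\sqrt{2D_1\Delta}$.

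(ii) The minimum headway for $\mathcal L_2$ string stability, over the same class of laws, exceeds $D_2$ by between $1/72$ and $3$ times $\Delta^{2/3}D_2^{1/3}$.

(iii) For linear time-invariant laws, which include those built on linear extended state observers, a square-root penalty in $\mathcal L_\infty$ remains even if the latency is an unknown constant.

Section 2 formulates the problem and Section 3 constructs the control law. Section 4 contains result (i), and Section 5 contains results (ii) and (iii). Section 6 evaluates the bounds and Section 7 concludes. The proofs are in the appendices.

We write $\|f\|_{p,T}$ for the $\mathcal L_p$ norm of $f$ on $(-\infty,T]$ and $\|f\|_p$ for the norm on $\mathbb R$. We put $t_+=\max\{t,0\}$, and $\mathbf 1_E$ is the indicator of a set $E$.

## 2. Problem formulation

The followers $i=1,\dots,N$ obey
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-\phi),\tag{1}$$
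with inertial lag $\tau_i>0$ and known input delay $\phi\ge0$. The leader has index $0$. The inter-vehicle distance is $d_i=p_{i-1}-p_i$. The distance error is $e_i=d_i-r-hv_i$, where $r$ is the standstill distance and $h>0$ is the time headway.

Follower $i$ measures $v_i$ and $a_i$ exactly. At time $t$ its relative sensor reports
$$y_i(t)=d_i(\sigma_i(t)),\qquad y_i^v(t)=\dot d_i(\sigma_i(t)),\qquad t-\theta_2\le\sigma_i(t)\le t-\theta_1.\tag{2}$$
The bounds $0\le\theta_1\le\theta_2$ are known, but the measurable function $\sigma_i$ is not. This covers sample-and-hold readings with variable processing and transport times. Put
$$D_1=\phi+\theta_1,\qquad D_2=\phi+\theta_2,\qquad \Delta=\theta_2-\theta_1 .$$

Fix one link and a cruising velocity $V$. The deviations from cruise are
$$w=v_{i-1}-V,\qquad v=v_i-V,\qquad x=d_i-r-hV,$$
so that $\dot x=w-v$. A *trajectory* starts from equilibrium: $w$, $v$, $x$ and $u_i$ vanish for $t\le0$. The predecessor may drive any $w$ with locally Lipschitz derivative. These are the velocities that model (1) produces from locally bounded inputs.

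A *control law* is any causal rule that computes $u_i$ from the histories of $y_i,y_i^v,v_i,a_i$. We ask only two things of it. Each locally bounded record of readings must produce a unique follower motion with locally bounded input, and the equilibrium record must produce $v=0$.

The following objectives must hold for every $\sigma_i$ allowed by (2).

**A.** Closed-loop stability: if $w(t)=c$ for all large $t$, then $v(t)\to c$ and $x(t)\to hc$.

**B$_p$.** $\mathcal L_p$ string stability: $\|v\|_{p,T}\le\|w\|_{p,T}$ for every trajectory and every $T$.

Objective B$_p$ is the strict, link-by-link notion (Eyre et al., 1998; Ploeg et al., 2014). Let $h_p$ be the infimum of the headways for which some control law satisfies A and B$_p$.

## 3. Control law based on a finite-memory observer

The design uses the following assumption. The lower bounds do not.

**Assumption 1.** A bound $\bar\tau\ge\tau_i$ is known. If $\phi>0$, follower $i$ knows $\tau_i$.

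The follower can then compute its own motion on $[t,t+\phi]$ by integrating (1) with the inputs already issued (Manitius and Olbrot, 1979). Write $\nu_i(t)=v_i(t+\phi)$ and $\alpha_i(t)=a_i(t+\phi)$.

Take $\ell,W,\eta>0$ and $\gamma\in(0,1]$ such that
$$\gamma h=D_1+\eta+W/2.\tag{3}$$
The predecessor's velocity is estimated by
$$z_i(t)=\frac\gamma\ell\big[y_i(t)-y_i(t-\ell)\big]+\frac1W\int_{t-\theta_1-W}^{t-\theta_1}v_i(t')\,dt'.\tag{4}$$
We also use the averaged distance error
$$\bar e_i(t)=\frac\gamma\ell\int_{t-\ell}^t\big(y_i(t')-r\big)dt'-\eta\nu_i(t)-\frac1W\int_{t-\theta_1-W}^{t-\theta_1}\int_{t'}^{t+\phi}v_i(t'')\,dt''dt'.\tag{5}$$
By (3), $\bar e_i=\gamma e_i$ in steady motion. Differentiating (5) gives
$$\dot{\bar e}_i=z_i-\nu_i-\eta\alpha_i.\tag{6}$$
The controller is
$$u_i=\alpha_i+k_p\bar e_i+k_v(z_i-\nu_i-\eta\alpha_i),\qquad k_v>8\bar\tau/\eta^2,\quad 0<k_p\le k_v/\eta.\tag{7}$$

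This law is linear and time-invariant, and it does not use $y_i^v$. Regulating an error that contains predicted states follows Wijnbergen et al. (2025). The feature that matters here is that the two windows in (4) may differ. If $\ell\ge\Delta$, $W=\ell+\Delta$ and $\gamma=\ell/W$, then $z_i(t)$ is an average of velocities that the two vehicles actually had, whatever the latency.

## 4. The minimum time headway

Denote
$$h^*=D_2+\sqrt{D_2^2-D_1^2}.$$
For $h>D_1$, the condition $h>h^*$ is equivalent to
$$(h-D_1)^2>2h\Delta.\tag{8}$$

**Theorem 1.** *Let a control law satisfy B$_\infty$.*

*(a) For every $c>0$ and $0<H_0<h^*$, there are a trajectory and a time $T$ with $\|w\|_{\infty,T}\le c$ and $x(T)\ge H_0c$. There is also such a pair with $x(T)\le-H_0c$.*

*(b) If the law also satisfies A, then $h\ge h^*$.*

The proof is in Appendix A.

**Remark 1.** Part (a) involves no spacing policy, since $x$ is just the change in distance. Take $c=V>0$. An $\mathcal L_\infty$ string stable follower that cruises at a distance below $h^*V$ then collides with some predecessor whose velocity stays in $[0,2V]$. The proof of (b) needs only arbitrarily small velocity deviations, so nonlinear behaviour at large amplitudes cannot help.

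**Theorem 2.** *Suppose that Assumption 1 holds and $h>h^*$. Apply the law (4), (5), (7) with*
$$\ell=h-D_2,\qquad W=h-D_1,\qquad\gamma=\frac\ell W,\qquad\eta=\frac{(h-D_1)^2-2h\Delta}{2(h-D_1)}.\tag{9}$$
*Then the following hold for every $N$ and all latencies allowed by (2).*

*(a) Objective A holds. If $v_0$ is eventually constant, then $v_i-v_0$ and $e_i$ tend to zero exponentially from any bounded initial history.*

*(b) Objective B$_p$ holds for all $1\le p\le\infty$.*

*(c) Let the platoon start from equilibrium, and let $\underline v(t)$ and $\overline v(t)$ be the minimum and maximum of $v_0$ up to time $t$. Then*
$$\underline v(t)\le v_i(t)\le\overline v(t),\qquad r+h\underline v(t)\le d_i(t)\le r+h\overline v(t),\qquad i=1,\dots,N.$$

*Together with Theorem 1, this gives $h_\infty=h^*$.*

The proof is in Appendix B.

**Remark 2.** By (c), if the leader never reverses, then no follower reverses and no distance falls below $r$. For identical vehicles with a common constant latency, distance errors and velocities propagate through the same transfer function. The distance errors are then $\mathcal L_p$ string stable too, which includes the objective of Liu et al. (2021).

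**Remark 3.** Condition (8) has an informal reading. Behind a predecessor with constant acceleration $a$, the distance grows at rate $ha$, so uncertain timing can conceal a distance $ha\Delta$. Had the predecessor levelled off at the velocity that the follower is about to reach, the visible distance would be smaller by $a(h-D_1)^2/2$. The follower can exclude this only if the second quantity exceeds the first. A similar balance produces the square root in worst-case numerical differentiation (Seeber and Haimovich, 2023).

**Remark 4.** With time stamps, the infimum is $D_2$. For necessity, apply Theorem 1 with the constant latency $\theta_2$.

For sufficiency, put $\varsigma(t)=\sup_{t'\le t}\sigma_i(t')\ge t-\theta_2$. From the stamps and its own odometry, the follower knows the predecessor's position on the closure of the range of $\varsigma$, up to $\varsigma(t)$. Linear interpolation across the gaps defines a virtual predecessor, which is observed with the constant latency $\theta_2$. Its velocity is a local average of $w$, so its $\mathcal L_p$ norm up to $\varsigma(t)$ is no larger than that of $w$. It eventually coincides with the real predecessor if $w$ is eventually constant. Now apply Theorem 2(a) and (b) with $\theta_1=\theta_2$; their proofs use no smoothness of $w$.

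Time stamps are therefore worth exactly $\sqrt{D_2^2-D_1^2}$ of headway.

## 5. Persistence of the penalty under weaker requirements

We first replace the peak criterion by the energy criterion.

**Theorem 3.** *Suppose that Assumption 1 holds, and put $\Lambda=(\Delta^2D_2)^{1/3}$. Then*
$$D_2+\Lambda/72\ \le\ h_2\ \le\ D_2+3\Lambda .$$
*If $\Delta>0$, the law (4), (5), (7) achieves every $h\ge D_2+3\Lambda$ with $\ell=W=4\Lambda$, $\gamma=\ell^2/(\ell^2+12\Delta^2)$ and $\eta$ given by (3).*

The proof is in Appendix C. We next remove the time variation of the latency.

**Theorem 4.** *Consider a linear time-invariant law whose response to the readings is described by transfer functions on some right half-plane. Suppose that it satisfies A and B$_\infty$ for the two constant latencies $\theta_1<\theta_2$. Then*
$$h\ \ge\ D_2+\frac{\sqrt{9\Delta^2+16D_1\Delta}-3\Delta}{8}.\tag{10}$$

The proof is in Appendix D.

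**Remark 5.** Fix $D_1>0$ and let $\Delta\to0$. Then $h_\infty-D_2$ has order $\Delta^{1/2}$ and $h_2-D_2$ has order $\Delta^{2/3}$. Both are much larger than $\Delta$, so budgeting for the worst-case delay underestimates the required headway under either criterion. The law of Theorem 2 is linear and time-invariant, so the order $\Delta^{1/2}$ in (10) is sharp.

## 6. Numerical examples

Take $\phi=0.2$ s, the input delay used in the simulations of Liu et al. (2021), and $\theta_1=0$. The table evaluates the formulas above, in seconds.

| $\theta_2$ | With time stamps, $D_2$ | Lower bound (10) | Without time stamps, $h^*$ |
|---|---|---|---|
| 0.002 | 0.202 | 0.211 | 0.230 |
| 0.010 | 0.210 | 0.229 | 0.274 |
| 0.020 | 0.220 | 0.245 | 0.312 |
| 0.050 | 0.250 | 0.285 | 0.400 |
| 0.100 | 0.300 | 0.343 | 0.524 |

A latency uncertainty of 50 ms doubles the minimum headway. By (8), the headway $h=0.3$ s used in those simulations admits an $\mathcal L_\infty$ string stable law if $\Delta<1/60$ s, and admits none if $\Delta>1/60$ s.

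## 7. Conclusion

For a relative sensor with unknown time-varying latency, the minimum headway for link-by-link $\mathcal L_\infty$ string stability is $D_2+\sqrt{D_2^2-D_1^2}$. Under Assumption 1, a linear finite-memory observer approaches this value, and no causal law goes below it. For $\mathcal L_2$ string stability we have found the order of the penalty, but not its constant. The gains in (7) grow as $h$ approaches $h^*$. The further costs of noise, of saturation, and of an unknown lag combined with an input delay are not determined here.

## Appendix A. Proof of Theorem 1

By (1), a reading received at time $t-\phi$ first affects the motion at time $t$. We call it the reading *acting* at time $t$. It was taken in $[t-D_2,t-D_1]$. The readings acting up to time $t$ determine $v$ on $(-\infty,t]$.

**Steering.** Given $T$, $c$ and $\varepsilon>0$, we can modify $w$ after $T$ so that $w=c$ on $[T+\varepsilon,\infty)$. First bring $\dot w$ to zero while $w$ changes by less than $\varepsilon$, and then move $w$ monotonically to $c$. We call this *steering $w$ to $c$*.

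**Sampled trajectories.** For $0<\delta\le\Delta$, put
$$t_k=k\delta,\qquad I_k=(t_{k-1},t_k],\qquad J_k=[t_k-D_2,\ t_{k-1}-D_1].$$
A trajectory is *sampled* if, for each $k$, the reading acting throughout $I_k$ was taken at a single instant $s_k\in J_k$. This is allowed by (2). Since $s_k\le t_{k-1}$, every choice of $w$ and $(s_k)$ gives a unique trajectory, constructed interval by interval. The same holds for a constant total delay $D_2>0$.

Given numbers $y_1,y_2,\dots$, the *response to $(y_k)$* is the velocity $v$ produced when the readings of $(x,\dot x)$ acting on $I_k$ are $(y_k,0)$. On $(-\infty,t_k]$ it depends only on $y_1,\dots,y_k$.

**Lemma 1.** *Let $T=t_m$ and $\varepsilon>0$. Consider finitely many continuous piecewise linear functions $\xi$ on $(-\infty,T]$ that vanish for $t\le0$, each with instants $s_k\in J_k$ for $1\le k\le m$. There is one function $\psi:[0,T]\to[0,1+\varepsilon]$ such that, for each $\xi$, some sampled trajectory with these instants satisfies*
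$$\dot x=\psi\dot\xi\ \text{ on }[0,T],\qquad x(T)=\xi(T),$$
*and has $v$ equal on $(-\infty,T]$ to the response to $(\xi(s_k))$.*

**Proof.** Let $F$ be the finite set consisting of $0$, $T$, and all breakpoints and instants $s_k$ in $[0,T]$. Choose a smooth $\psi$ with values in $[0,1+\varepsilon]$ that vanishes near $F$ and has mean one between consecutive points of $F$.

Put $x(t)=\int_0^t\psi\dot\xi$ for $t\ge0$ and $x(t)=0$ for $t<0$. Then $x$ is smooth, and $x=\xi$ and $\dot x=0$ on $F$. Let $v$ be the response to $(\xi(s_k))$ and put $w=\dot x+v$. This $w$ has locally Lipschitz derivative, and the readings at $s_k$ are the prescribed ones. Extend $w$ and $(s_k)$ beyond $T$ in any admissible way. ∎

**Proof of Theorem 1.** (a) Suppose first that $\Delta=0$, so that $h^*=D_2$. Steer $w$ from $0$ to $\pm c$ at time zero. Since $v=0$ on $[0,D_2]$, we get $\pm x(D_2)\ge c(D_2-\varepsilon)$, which proves the claim.

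Now let $\Delta>0$. Choose $H$ with $\max\{H_0,D_1\}<H<h^*$. Then
$$L:=\int_{D_1}^H\Big(1-\frac{t}{H}\Big)dt=\frac{(H-D_1)^2}{2H}<\Delta.$$
Put $\delta=\Delta-L$. Fix $\kappa\ne0$ and $\varepsilon>0$, and put $R=(1+\varepsilon)|\kappa|$. Let $v$ be the response to
$$y_k=\kappa\,(t_k-D_2)_+ .$$
We claim that
$$|v|\le Rt_j/H\quad\text{on } I_j,\qquad j\ge1.\tag{11}$$

Assume (11) for all indices below $j$. We construct a slow predecessor that produces the same first $j$ readings. Let $\xi$ vanish for $t\le0$ and have slope $\kappa g_k$ on $I_k$, where
$$g_k=\min\{1,(t_j-t_k)/H\},\qquad 1\le k\le j.$$
For $t\in I_k$ we have $t_j-t_k\ge t_{j-1}-t$, and hence
$$0\le1-g_k\le\big(1-(t_{j-1}-t)/H\big)_+ .$$
Integrating, and using $g_k\ge0$, we obtain
$$(t-L)_+\le\xi(t)/\kappa\le t_+\qquad\text{for } t\le t_{j-1}-D_1.$$

Let $k\le j$. At the left end of $J_k$ this gives $\xi/\kappa\le y_k/\kappa$. At the right end it gives $\xi/\kappa\ge y_k/\kappa$, because $t_{k-1}-D_1-L=t_k-D_2$. So $\xi(s_k)=y_k$ for some $s_k\in J_k$.

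Lemma 1 now gives a trajectory with the same $v$ up to $t_j$. By the induction hypothesis, on $I_k$ with $k<j$ it satisfies
$$|w|\le|\dot x|+|v|\le R(t_j-t_k)/H+Rt_k/H=Rt_j/H .$$
The instants $s_1,\dots,s_j$ are all at most $t_{j-1}$. We may therefore steer $w$ to zero at time $t_{j-1}$ without changing $v$ on $I_j$. The steering increases $\sup|w|$ by an arbitrarily small amount, so B$_\infty$ gives (11) for $j$.

The same readings also arise from $\xi(t)=\kappa t_+$ and $s_k=t_k-D_2$. By Lemma 1 and (11), for each $T=t_m$ there is a trajectory with
$$x(T)=\kappa T,\qquad\|w\|_{\infty,T}\le R(1+T/H).$$
Choose $\varepsilon$ small and $T$ large so that $T\ge H_0(1+\varepsilon)(1+T/H)$. Then choose $\kappa$, of either sign, so that $R(1+T/H)=c$. This proves (a).

(b) Take the trajectory with $x(T)\ge H_0c$ and steer $w$ to $c+\varepsilon$ at time $T$. Then $|w|\le c+\varepsilon$ at all times, and B$_\infty$ gives $|v|\le c+\varepsilon$. Hence $\dot x\ge-2(c+\varepsilon)$ on $[T,T+\varepsilon]$, and $\dot x\ge0$ afterwards. By A,
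$$h(c+\varepsilon)\ge H_0c-2\varepsilon(c+\varepsilon).$$
Let $\varepsilon\to0$ and $H_0\to h^*$. ∎

## Appendix B. Proof of Theorem 2

We use deviations from cruise and drop the index $i$. By (3), the constant terms in (5) cancel. The closed loop is a linear retarded system with bounded measurable delays, so it has a unique global solution.

**Lemma 2.** *Under (7), $(\bar e,\nu,\alpha)$ is the state of an exponentially stable linear system with input $z$. The transfer function $Q$ from $z$ to $\nu$ is the Laplace transform of a probability density.*

**Proof.** By (1), (6) and (7), $\tau\ddot\nu=k_v\dot{\bar e}+k_p\bar e$. Together with (6), this gives
$$Q(s)=\frac{k_vs+k_p}{P(s)},\qquad P(s)=\tau s^3+(k_vs+k_p)(1+\eta s),$$
where $P/\tau$ is the characteristic polynomial. Put $\lambda_0=k_p/k_v\le1/\eta$. Then
$$P(0)>0,\qquad P(-\lambda_0)<0,\qquad P(-2/\eta)\ge k_v/\eta-8\tau/\eta^3>0,$$
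and $P(s)\to-\infty$ as $s\to-\infty$. So $P$ has three negative roots $-\lambda_1,-\lambda_2,-\lambda_3$, with $\lambda_1<\lambda_0$. Therefore
$$Q(s)=\Big[\frac{\lambda_1}{\lambda_0}+\Big(1-\frac{\lambda_1}{\lambda_0}\Big)\frac{\lambda_1}{s+\lambda_1}\Big]\frac{\lambda_2}{s+\lambda_2}\,\frac{\lambda_3}{s+\lambda_3}.$$
Each factor is the transform of a probability measure, and the last two have densities. ∎

For fixed $\sigma$, the observer (4) is the following linear map of $(w,v)$:
$$z(t)=\frac\gamma\ell\int_{\sigma(t-\ell)}^{\sigma(t)}(w-v)+\frac1W\int_{t-\theta_1-W}^{t-\theta_1}v.\tag{12}$$
It involves only values in $[t-M,t]$, where $M=\theta_2+\ell+W$.

**Lemma 3.** *Let $1\le p<\infty$. Suppose that, for all bounded compactly supported $w$ and $v$, the map (12) satisfies*
$$\|z\|_p^p\le\gamma\|w\|_p^p+(1-\gamma)\|v\|_p^p.\tag{13}$$
*Then B$_p$ holds. If (13) holds for $p=2$ and $w\to c$ exponentially, then $v\to c$ and $x\to hc$ exponentially from any bounded initial history.*

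**Proof.** On a trajectory, Lemma 2 gives $\|v\|_{p,T}\le\|z\|_{p,T}$. Apply (13) to $w$ and $v$ cut off after $T$. This gives $\gamma\|v\|_{p,T}^p\le\gamma\|w\|_{p,T}^p$.

For the second claim, subtract the equilibrium with velocity $V+c$, so that $c=0$. Apply (13) to the restrictions of $w$ and $v$ to $[t',T]$, where $t'\ge0$:
$$\int_{t'+M}^Tz^2\le\int_{t'}^T\big(\gamma w^2+(1-\gamma)v^2\big).$$
Integrals over empty ranges are zero. Integrate this inequality against $2\mu e^{2\mu t'}dt'$ with $\mu>0$, and add the case $t'=0$. We obtain
$$\int_M^Te^{2\mu(t-M)}z^2\le\int_0^Te^{2\mu t}\big(\gamma w^2+(1-\gamma)v^2\big).$$

Let $N_z$ and $N_v$ be the $\mathcal L_2(0,T)$ norms of $e^{\mu t}z$ and $e^{\mu t}v$. For small $\mu$, the last inequality and Lemma 2 give
$$N_z\le C+e^{\mu M}\sqrt{1-\gamma}\,N_v,\qquad N_v\le C+e^{\mu\phi}Q(-\mu)N_z,$$
with $C$ independent of $T$. As $\mu\to0$, the product of the two gains tends to $\sqrt{1-\gamma}<1$. Hence $e^{\mu t}z\in\mathcal L_2(0,\infty)$ for some $\mu>0$.

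By Lemma 2, $\bar e$ and $\nu$ decay exponentially, and so do $v$ and $\dot x=w-v$. By (5), $\bar e-\gamma x$ then decays exponentially. Hence so does $x$. ∎

**Proof of Theorem 2.** The parameters (9) satisfy (3), and $\eta>0$ by (8). Also $W=\ell+\Delta$ and $\ell>\sqrt{D_2^2-D_1^2}\ge\Delta$. It follows from (2) that
$$t-\theta_1-W\le\sigma(t-\ell)<\sigma(t)\le t-\theta_1,\qquad\sigma(t)-\sigma(t-\ell)\ge\ell-\Delta.$$
Since $\gamma/\ell=1/W$, equation (12) becomes
$$z(t)=\frac1W\int_{t-\theta_1-W}^{t-\theta_1}f_t,\qquad f_t=\begin{cases}w&\text{on }[\sigma(t-\ell),\sigma(t)),\\ v&\text{elsewhere.}\end{cases}\tag{14}$$

*Finite $p$.* Jensen's inequality gives
$$|z(t)|^p\le\frac1W\int_{t-\theta_1-W}^{t-\theta_1}|v|^p+\frac1W\int_{\sigma(t-\ell)}^{\sigma(t)}\big(|w|^p-|v|^p\big).\tag{15}$$
Fix $t'$ and put $\chi(t)=\mathbf 1_{\{\sigma(t)>t'\}}$. The set of $t$ with $\sigma(t-\ell)\le t'<\sigma(t)$ has indicator $\chi(t)-\chi(t-\ell)$. Since $\chi=0$ near $-\infty$ and $\chi=1$ near $+\infty$, this set has measure exactly $\ell$, whatever the latency.

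Integrating (15) over $t$ therefore gives (13). Lemma 3 yields B$_p$ for $p<\infty$. Applied successively to $i=1,\dots,N$, it also yields (a).

*Velocity bounds.* Let $M_w,M_v,M_z$ be the suprema of $w,v,z$ on $(-\infty,T]$. Lemma 2 gives $M_v\le M_z$. If $M_v>M_w$, then (14) gives
$$M_z\le M_v-\frac{\ell-\Delta}{W}(M_v-M_w)<M_v,$$
a contradiction. Hence $M_v\le M_w$. The corresponding bound for infima follows by symmetry, and together they give B$_\infty$.

*Distance bounds.* Steer $w$ to $M_w+\varepsilon$ at time $T$. By the velocity bounds, $\dot x$ is bounded on $[T,T+\varepsilon]$ uniformly for small $\varepsilon$, and $\dot x\ge0$ afterwards. Since $x\to h(M_w+\varepsilon)$, letting $\varepsilon\to0$ gives $x(T)\le hM_w$. The lower bound is symmetric. Induction on $i$ proves (c). ∎

## Appendix C. Proof of Theorem 3

The lower bound uses an estimate of the kind familiar from storage functions (Willems, 1972).

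**Lemma 4.** *Let a law satisfy A and B$_2$. Consider a trajectory that is sampled or has a constant total delay $D_2>0$. For every $T\ge0$,*
$$x(T)^2\le h\int_0^T(w^2-v^2).\tag{16}$$

**Proof.** Put $S(t)=\int_0^t(w^2-v^2)$. By B$_2$, $S\ge0$ on every continuation of the trajectory. Moreover,
$$\dot S=2w\dot x-\dot x^2\le2w\dot x .$$
Put $c=x(T)/h$ and $c_j=c(1-j/m)$ for $0\le j\le m$. Starting at $T$, steer $w$ successively to $c_0,\dots,c_m$. At each level, wait until $x$ is as close to $hc_j$ as desired, which A permits.

A steering phase of length $\varepsilon$ increases $S$ by at most $O(\varepsilon)$. By B$_2$ and the Cauchy–Schwarz inequality, it changes $x$ by $O(\sqrt\varepsilon)$. Choosing these lengths one after another makes both effects arbitrarily small.

While $w=c_j$, the increase of $S$ is at most $2c_j$ times the change in $x$. Up to an arbitrarily small error, that change is $0$ for $j=0$ and $-hc/m$ for $j\ge1$. Hence
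$$0\le S(T)-\frac{2hc}{m}\sum_{j=1}^mc_j=S(T)-hc^2\Big(1-\frac1m\Big).$$
Let $m\to\infty$. ∎

**Proof of Theorem 3.** Suppose first that $\Delta=0$. Theorem 2 gives $h_2\le D_2$. If $D_2>0$, steer $w$ rapidly to $1$ at time zero. Since $v=0$ on $[0,D_2]$, inequality (16) at $T=D_2$ gives $h\ge D_2$ in the limit. From now on let $\Delta>0$.

*Lower bound.* We construct a random distance profile whose slope the follower cannot predict. It consists of one large pulse and many small, longer pulses. The large pulse allows the uncertain timing to conceal the beginning of each small one.

Take $0<\delta\le\Delta/4$ and put
$$D=D_2-\delta,\qquad n=\lfloor(D_2/\Delta)^{1/3}\rfloor,\qquad b=n\Delta/4,\qquad\beta=1/(2n).$$
Let $\zeta_0,\dots,\zeta_{n^2}$ be independent uniform signs. Put $\chi_j=1$ if $\zeta_1+\dots+\zeta_l>-n$ for all $l<j$, and $\chi_j=0$ otherwise. Define $\xi$ by $\xi=0$ for $t\le0$ and
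$$\dot\xi=\zeta_0\Big(\mathbf 1_{(0,D]}+\beta\sum_{j=1}^{n^2}\chi_j\zeta_j\mathbf 1_{((j-1)b,\ jb+D]}\Big).\tag{17}$$
For $t\in((j-1)b,jb]$ with $1\le j\le n^2$, put
$$Z(t)=\xi(t)+\zeta_0\beta\chi_j(1-\zeta_j)\big(t-(j-1)b\big).$$
This is the value that $\xi(t)$ would have if $\zeta_j$ were $1$. Put $Z=\xi$ elsewhere. Then $Z$ on $(-\infty,jb]$ depends only on $\zeta_0,\dots,\zeta_{j-1}$.

The values of $Z$ are admissible readings. Indeed, no small pulse ends in $(0,D]$, so the stopping rule gives $\zeta_0\dot\xi\ge1-\beta n=1/2$ there. Also
$$0\le\zeta_0(Z-\xi)\le2\beta b=\Delta/4,\qquad n^2b+\Delta/2=(n^3+2)\Delta/4\le3D_2/4\le D.$$
Thus, for every $t$, $\xi$ takes the value $Z(t)$ somewhere in $[t,t+\Delta/2]$. The interval $J_k$ starts at $t_k-D_2$ and has length $\Delta-\delta\ge\Delta/2$. So we can choose $s_k\in J_k$ with $\xi(s_k)=Z(t_k-D_2)$.

Apply Lemma 1 to all sign patterns at once, with $T=t_m\ge n^2b+D$. The function $\psi$ is then deterministic, and $v(t)$ depends only on $Z$ up to time $t-D$. In particular, $v=0$ during the large pulse. During the $j$th small pulse, $v$ depends only on $\zeta_0,\dots,\zeta_{j-1}$. Every term of (17) is therefore orthogonal to $v(t)$, so $\mathbb E[\dot x(t)v(t)]=0$.

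Since $w^2-v^2=\dot x^2+2\dot xv$, taking expectations in (16) gives
$$\mathbb E\,\xi(T)^2\le h(1+\varepsilon)^2\,\mathbb E\int_0^T\dot\xi^2 .$$
The coefficients of the pulses in (17) are pairwise orthogonal. Put $\Gamma=\beta^2\sum_j\mathbb E\chi_j$ and let $\varepsilon\to0$. Then
$$h\ge\frac{D^2+\Gamma(D+b)^2}{D+\Gamma(D+b)}\ge D+\frac{\Gamma b}{1+\Gamma}.$$

Kolmogorov's maximal inequality gives $\mathbb P(\chi_j=0)\le(j-1)/n^2$. Hence $\sum_j\mathbb E\chi_j\ge n^2/2$ and $\Gamma\ge1/8$. Let $\delta\to0$ and use $n\ge\frac12(D_2/\Delta)^{1/3}$. We obtain
$$h\ge D_2+n\Delta/36\ge D_2+\Lambda/72 .$$

*Upper bound.* Take the parameters in the theorem and put $q=\Delta/\Lambda$. Using $D_2\Delta^2=\Lambda^3$, we find
$$\frac{D_1+W/2}{\gamma}=(D_1+2\Lambda)\Big(1+\frac{3q^2}4\Big)=D_2+\Lambda\Big[\frac{11}4-q\Big(1-\frac{3q}2+\frac{3q^2}4\Big)\Big].$$
The inner quadratic is positive, so this is less than $D_2+3\Lambda$. Thus (3) gives $\eta>0$. By Lemma 3, it remains to prove (13) for $p=2$.

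Put
$$f=\gamma w+(1-\gamma)v,\qquad\tilde x(t)=\int_{\sigma(t)}^{t-\theta_1}(w-v).$$
Since $|\tilde x(t)|\le\int_{t-\theta_2}^{t-\theta_1}|w-v|$, we have $\|\tilde x\|_2\le\Delta\|w-v\|_2$, as in Kao and Lincoln (2004). With $W=\ell$, the Fourier transform of (12) is
$$\hat z=\frac{1-e^{-\mathrm j\omega\ell}}{\mathrm j\omega\ell}\Big(e^{-\mathrm j\omega\theta_1}\hat f-\gamma\,\mathrm j\omega\,\hat{\tilde x}\Big).$$
Write $\vartheta=\omega\ell/2$. The Cauchy–Schwarz inequality gives
$$|\hat z|^2\le\sin^2\vartheta\,\Big(\frac1{\vartheta^2}+\frac13\Big)\Big(|\hat f|^2+\frac{12\gamma^2}{\ell^2}|\hat{\tilde x}|^2\Big).$$
Here $\sin^2\vartheta\,(\vartheta^{-2}+\frac13)\le1$. This is immediate for $|\vartheta|\ge\pi$. For $|\vartheta|<\pi$, it follows from the expansion $\csc^2\vartheta=\vartheta^{-2}+\frac13+\cdots$, whose coefficients are nonnegative.

Finally,
$$\|f\|_2^2=\gamma\|w\|_2^2+(1-\gamma)\|v\|_2^2-\gamma(1-\gamma)\|w-v\|_2^2,$$
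and $12\gamma^2\Delta^2/\ell^2=\gamma(1-\gamma)$. Parseval's identity now gives (13). ∎

## Appendix D. Proof of Theorem 4

With constant latency $\theta_j$, $j=1,2$, the transfer function from $x$ to $v$ is $K(s)e^{-sD_j}$. Here $K$ is causal and independent of $j$. It includes the use of $y_i^v$ and all feedback of the follower's own motion. The transfer function $G_j$ from $w$ to $v$ satisfies
$$1/G_j=1+se^{sD_j}/K.\tag{18}$$

By B$_\infty$ and the Riesz representation theorem, $G_j$ is the transform of a measure of total variation at most one, supported in $[D_j,\infty)$. By A, this measure has mass one, so it is a probability measure (compare Eyre et al., 1998). Its mean is $h$, because $x\to hc$ in A.

Thus $G_j=e^{-sD_j}F_j$, where $F_j(s)=\mathbb Ee^{-sX_j}$ for a random variable $X_j\ge0$ with mean $h-D_j$. In particular, $g:=h-D_2\ge0$. By (18), $1/F_j-e^{-sD_j}$ does not depend on $j$. Hence
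$$F_2-F_1=F_1F_2\,e^{-sD_1}\big(1-e^{-s\Delta}\big).$$

Let $Y=X_1+X_2+U$ have independent summands, with $U$ uniform on $[0,\Delta]$, and let $f$ be the density of $Y$. Dividing the last identity by $s$ and inverting the transforms gives
$$\mathbb P(X_1>t)-\mathbb P(X_2>t)=\Delta f(t-D_1)\quad\text{for almost all }t.\tag{19}$$

A nonnegative random variable whose density is bounded by $C$ has mean at least $1/(2C)$. Since $\mathbb EY=2g+3\Delta/2$, it follows that $\|f\|_\infty\ge1/(4g+3\Delta)$.

By (19), the two tails agree for $t<D_1$. The tail of $X_1$ is nonincreasing and dominates $\Delta f(t-D_1)$. Therefore $\mathbb P(X_2>t)\ge\Delta\|f\|_\infty$ for $0\le t<D_1$. Integrating over this interval gives
$$g=\mathbb EX_2\ge\frac{D_1\Delta}{4g+3\Delta}.$$
Solving for $g\ge0$ gives (10). ∎
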